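# PPDSparse Revisited: A Short Convergence Proof for a Greedy Active-Set Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PPDSparse trains each classifier of an extreme classification problem by a greedy active-set method, which selects dual coordinates using a randomly sparsified weight vector. Its main theorem bounds the number of iterations in terms of the $\ell_1$-norm $L$ of a dual solution. In this work, we prove that theorem from two inequalities on a single random number, the largest estimated margin violation among the zero coordinates. The proof has one phase and uses only elementary convexity and one variance computation. It bounds the expected error after $t$ iterations with sparsification tolerance $\delta$ by $2L^2/(t+2L)+\delta L$. This gives the original statement with a smaller constant and without its burn-in term.

## KEYWORDS

Extreme Classification, Greedy Active-Set Method, Random Sparsification.

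## 1 INTRODUCTION

When a classification problem has very many labels, a typical label has few positive samples. The PPDSparse method of Yen, Huang, Dai, Ravikumar, Dhillon and Xing [8] exploits this by solving, for each label, a box-constrained dual problem over a small active set. Its central guarantee [8, Theorem 4.2] concerns the dual objective $G$, with minimum $G^*$, a minimizer $\alpha^*$, and $L=\|\alpha^*\|_1$. It states that the expected error is at most $\epsilon$ whenever the sparsification tolerance $\delta$ and the iteration count $t$ satisfy

$$\delta\le\frac{\epsilon}{4L},\qquad t\ge\frac{4L^2}{\epsilon}+\frac{G(0)-G^*}{L^2}.\tag{1}$$

**Fully Corrective Methods.** The closest earlier arguments are those of DeVore and Temlyakov [1] for the orthogonal greedy algorithm and of Shalev-Shwartz, Srebro and Zhang [7] for smooth convex losses. They bound the error by an $\ell_1$-norm times the largest partial derivative, and then solve a quadratic recurrence. We take this outline from them. Their fully corrective methods, however, select coordinates exactly and leave the coefficients unconstrained. Nonnegative coefficients are treated in [5, 9], without upper bounds, and the rate in [5] involves the norms of all iterates.

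**Box Constraints.** The proof in [8], the only earlier proof of (1) that we know, writes $G$ as a composite objective. It compares the selected coordinate with the exact greedy one, passes to an $N$-dimensional model with a squared $\ell_1$ penalty, and splits the run into two phases. Karimireddy et al. [4] use a similar model for greedy coordinate descent, and their sublinear rate on a box depends on the diameter of a level set.

**Inexact Search.** The sparsification procedure is Maurey's sampling argument [6], applied to linear predictors in [7]. For Frank–Wolfe methods, it is known that additive oracle errors do not accumulate [2] and that a noisy greedy choice can be compared directly with the optimum [3]. We use both ideas.

How much must be added to the unconstrained, noiseless argument to reach (1)? We show that very little is needed. Our contributions are the following:

- We bound both the error and the progress of a step by the largest *estimated* violation among the *zero* coordinates. The exact greedy coordinate, the composite objective and the squared $\ell_1$ model are not needed.
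- We observe that the initial error is at most $L$, so the step used in the analysis always fits in the box. This removes clipping and the first phase.
- We choose that step after taking expectations and subtracting the noise level. The recurrence is then deterministic, and it shows that $t\ge 8L^2/(3\epsilon)$ suffices in (1).

The proof consists of Section 2, Lemma 4.1 and Theorem 4.2. Sections 3 and 5 give consequences and extensions that the proof does not use.

## 2 PROBLEM SETUP AND BACKGROUND

Fix one class. We are given $N\ge1$ samples $x_i\in\mathbb R^{D+1}$ with labels $y_i\in\{-1,1\}$, and we write $z_i=y_ix_i$. The norm $\|\cdot\|$ is Euclidean. Let $\lambda_0=0$ for the bias and $\lambda_j=\lambda\ge0$ for $j=1,\dots,D$. The soft-thresholding map $s$ has coordinates $s_j(a_j)=\operatorname{sign}(a_j)\max(|a_j|-\lambda_j,0)$. The dual of the Elastic-Net regularized hinge-loss problem [8, Eq. (10)] is

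$$\min_{\alpha\in[0,1]^N}\ G(\alpha):=\frac12\|w(\alpha)\|^2-\sum_{i=1}^N\alpha_i,\qquad w(\alpha):=s\Big(\sum_{i=1}^N\alpha_iz_i\Big).\tag{2}$$

The scalar function $s_j^2/2$ has derivative $s_j$, which is nondecreasing and 1-Lipschitz. Hence $\|s(\cdot)\|^2/2$ is convex with a 1-Lipschitz gradient. It follows that $G$ is convex, that its negative partial derivatives are the *margin violations*

$$v_i:=-\nabla_iG(\alpha)=1-\langle w(\alpha),z_i\rangle,$$

and that

$$G(\alpha+\eta e_i)\le G(\alpha)-\eta v_i+\frac{\eta^2}{2}\|x_i\|^2.\tag{3}$$

Let $\alpha^*$ be any solution of (2), with $G^*=G(\alpha^*)$ and $L=\|\alpha^*\|_1$. Every $v_i$ equals $1$ at the origin, so the origin is not optimal and $L>0$. Dropping the square in (2) gives

$$G(0)-G^*\le L.\tag{4}$$

## 3 FORMULATION: NORM BOUNDS FROM POSITIVE EXAMPLES

A rate in terms of $L$ is useful because $L\le4n_p$, where $n_p$ is the number of positive samples [8, Theorem 3.3]. We include a direct proof that needs no duality theorem.

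**Theorem 3.1 ($\ell_1$-norm of dual variables).** *If $x_{i,0}=1$ for all $i$ and $n_p\ge1$, then $L\le4n_p$.*

*Proof.* Let $a=\sum_i\alpha_i^*z_i$. Since $0$ is feasible, optimality gives $\langle\nabla G(\alpha^*),\alpha^*\rangle\le0$, that is, $\sum_j a_js_j(a_j)\le L$. All terms of this sum are nonnegative, so $a_0^2\le L$. Also $a_0=\sum_iy_i\alpha_i^*\le2n_p-L$. Thus $L\le2n_p+\sqrt L$. If $L\ge4$, then $\sqrt L\le L/2$ and the claim follows. Otherwise $L<4\le4n_p$. □

## 4 ALGORITHM

In this section, we recall the method of [8] and prove its convergence.

### 4.1 The Greedy Active-Set Method

> **Algorithm 1** (from [8])
>
> Start from $\alpha^0=0$ and $\mathcal A=\{i: y_i=1\}$. For $t=0,1,\dots$:
>
> 1. Sparsify $w=w(\alpha^t)$ to $\tilde w$, and set $\tilde v_i=1-\langle\tilde w,z_i\rangle$.
> 2. Add to $\mathcal A$ the $\kappa\ge1$ indices outside it with the largest $\tilde v_i$ (all of them, if fewer remain).
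> 3. Let $\alpha^{t+1}$ minimize $G$ over the points of $[0,1]^N$ supported in $\mathcal A$.
> 4. Remove from $\mathcal A$ the negative samples with $\alpha_i^{t+1}=0$.

Ties are broken arbitrarily. As in the analysis of [8], Step 3 is exact; Section 5 relaxes this. Between iterations, $\mathcal A$ contains the support of $\alpha^t$. Moreover, $\alpha^t$ minimizes $G$ among the feasible points that vanish wherever $\alpha^t$ does. For $t\ge1$ this follows from Step 3, and for $t=0$ there is only one such point. Therefore

$$\langle\nabla G(\alpha^t),\alpha^t-\beta\rangle\le0\quad\text{for all }\beta\in[0,1]^N\text{ with }\operatorname{supp}\beta\subseteq\operatorname{supp}\alpha^t.\tag{5}$$

### 4.2 Search via Random Sparsification

Given $w\ne0$, draw an index $J$ with $\Pr[J=j]=|w_j|/\|w\|_1$ and let $\xi=\|w\|_1\operatorname{sign}(w_J)e_J$. Sparsification with *tolerance* $\delta>0$ returns the average $\tilde w$ of $R\ge\|w\|_1^2/\delta^2$ fresh independent copies of $\xi$. This includes the choice $R=\lceil2\|w\|_1^2/\delta^2\rceil$ made in [8]. For $w=0$ it returns $0$.

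**Lemma 4.1 (Maurey [6]).** *We have $\mathbb E\tilde w=w$ and $\mathbb E\|\tilde w-w\|\le\delta$.*

*Proof.* Assume $w\ne0$. Then $\mathbb E\xi=w$ and $\|\xi\|=\|w\|_1$. By independence,

$$\big(\mathbb E\|\tilde w-w\|\big)^2\le\mathbb E\|\tilde w-w\|^2=\frac{\|w\|_1^2-\|w\|^2}{R}\le\delta^2.\qquad\square$$

### 4.3 Convergence Analysis

We adopt the normalization $\|x_i\|\le1$ of [8, Section 4.3].

**Theorem 4.2.** *For every $t\ge0$, the iterates of Algorithm 1 with tolerance $\delta$ satisfy*

$$\mathbb E[G(\alpha^t)]-G^*\le\frac{2L^2}{t+2L}+\delta L.$$

*In particular, the expected error is at most $\epsilon$ when $\delta\le\epsilon/(4L)$ and $t\ge8L^2/(3\epsilon)$, and hence whenever (1) holds.*

*Proof.* Write $\alpha=\alpha^t$, and let $\mathbb E_t$ denote expectation given the first $t$ iterations. Define

$$Z=\{i:\alpha_i=0\},\qquad m=\max\big(\{0\}\cup\{\tilde v_i:i\in Z\}\big).$$

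*Error.* For $i\in Z$, Lemma 4.1 gives $v_i=\mathbb E_t\tilde v_i\le\mathbb E_tm$. Let $\beta$ be $\alpha^*$ with its coordinates in $Z$ set to zero. By convexity and (5),

$$G(\alpha)-G^*\le\langle\nabla G(\alpha),\alpha-\alpha^*\rangle\le\langle\nabla G(\alpha),\beta-\alpha^*\rangle=\sum_{i\in Z}\alpha_i^*v_i\le L\,\mathbb E_tm.\tag{6}$$

*Progress.* For every $\eta\in[0,1]$, we claim that

$$G(\alpha^{t+1})\le G(\alpha)-\eta\big(m-\|\tilde w-w\|\big)+\frac{\eta^2}{2}.\tag{7}$$

If $m=0$, this holds because $\alpha$ is a candidate in Step 3. If $m>0$, then after Step 2 some $i\in Z\cap\mathcal A$ has $\tilde v_i=m$, since every inactive index lies in $Z$ and Step 2 adds a best one. Thus $\alpha+\eta e_i$ is a candidate in Step 3. By Cauchy–Schwarz, $v_i\ge m-\|\tilde w-w\|$, and (3) gives (7).

*Recurrence.* Set $u_t=(\mathbb E[G(\alpha^t)]-G^*)/L-\delta$. Taking expectations in (7) and using (6) and Lemma 4.1, we obtain

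$$L(u_t-u_{t+1})\ge\eta u_t-\frac{\eta^2}{2}\qquad\text{for all }t\ge0,\ \eta\in[0,1].\tag{8}$$

The choice $\eta=0$ shows that $(u_t)$ is nonincreasing, and $u_0\le1$ by (4). If $u_t\le0$, the theorem holds at $t$. Otherwise $u_0,\dots,u_t\in(0,1]$, so at each time $r<t$ we may take $\eta=u_r$ in (8). This gives

$$\frac1{u_{r+1}}-\frac1{u_r}\ge\frac{u_r-u_{r+1}}{u_r^2}\ge\frac1{2L}.$$

Summing yields $1/u_t\ge1+t/(2L)$, which is the stated bound. □

The proof also avoids two steps of [8] that need repair. First, the guarantee for the selected coordinate [8, Eq. (18)] is deduced there from [8, Eq. (16)]. By Jensen's inequality, the latter holds with $\delta=0$ for every unbiased estimate, however noisy, so it cannot give that guarantee. The Euclidean error in (7) controls all coordinates at once, including the selected one. Second, the stated choice of $\delta$ in [8, Eq. (23)] yields a denominator $8L^2$ in [8, Eq. (24)], where $4L^2$ is written. Theorem 4.2 shows that (1) is nevertheless correct as stated.

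## 5 PRACTICAL ISSUES

### 5.1 Unnormalized Features and Inexact Subproblems

A bias feature $x_{i,0}=1$ leaves no room for other features under $\|x_i\|\le1$. In addition, an implementation solves Step 3 only approximately. The same proof handles both issues.

**Theorem 5.1.** *Let $\|x_i\|\le\rho$ with $\rho\ge1$, and let $\zeta\ge0$. Suppose that Step 3 returns a feasible point $\alpha^{t+1}$, supported in $\mathcal A$, such that*

*(i) inequality (5) holds at $\alpha^{t+1}$ with right-hand side $\zeta$;*

*(ii) $G(\alpha^{t+1})\le G(\alpha^t)$, and $G(\alpha^{t+1})\le G(\alpha^t)-\eta v_i+\rho^2\eta^2/2$ for all $\eta\in[0,1]$ and all $i\in\mathcal A$ with $\alpha_i^t=0$, where $v_i$ is evaluated at $\alpha^t$.*

*Then, for $t\ge1$,*

$$\mathbb E[G(\alpha^t)]-G^*\le\frac{2\rho^2L^2}{t}+\rho\delta L+\zeta.$$

*Proof.* By (i), inequality (6) becomes $G(\alpha)-G^*\le L\,\mathbb E_tm+\zeta$. By (ii), inequality (7) holds with $\rho\|\tilde w-w\|$ in place of $\|\tilde w-w\|$ and $\rho^2\eta^2/2$ in place of $\eta^2/2$. Hence

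$$u_t=\frac{\mathbb E[G(\alpha^t)]-G^*-\zeta}{L}-\rho\delta$$

is nonincreasing, is at most $1$, and satisfies $L(u_t-u_{t+1})\ge\eta u_t-\rho^2\eta^2/2$ for all $\eta\in[0,1]$. If $u_t\le0$, we are done. Otherwise, taking $\eta=u_r/\rho^2$ at each $r<t$ and summing as before gives $1/u_t\ge t/(2\rho^2L)$. □

Condition (i) is a stopping test that involves only active coordinates. To meet (ii), start Step 3 at the active zero coordinate with the largest $v_i$, if there is one. Set it to the projection of $v_i/\rho^2$ onto $[0,1]$, and continue with any descent method.

### 5.2 Dependence on the Number of Positive Examples

Suppose that $n_p\ge1$, that $x_{i,0}=1$, and that the remaining features of each sample have norm at most $1$. Then $\rho=\sqrt2$, and Theorems 3.1 and 5.1 give

$$\mathbb E[G(\alpha^t)]-G^*\le\frac{64n_p^2}{t}+4\sqrt2\,n_p\delta+\zeta.$$

The active set has size at most $n_p+\kappa t$. For a given accuracy, the number of iterations and the size of the active set are therefore bounded independently of the dimension and of the number of negative samples.
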